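# Effective Resistance Limits the Step Size of Stochastic Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic SMACOF embeds $N$ objects by applying relaxed majorization steps to small random clusters. Its known guarantee concerns a vanishing step size $\mu$. This paper determines how large a constant step size can be. Distances are exact, clusters are uniformly random with a fixed size $p$, and a large number of nodes is well spread in dimension $P\ge2$. The limit is set by a mean effective resistance $\kappa$ of the graph measured within a cluster. It is $2P/[(P-1)(\kappa+O(1))]$ for isotropic layouts, and exactly $4/(\kappa+1)$ for centered layouts on a circle. Below the limit, the true configuration is locally attracting. Above it, from every initialization not congruent to the truth, the stress almost surely exceeds a constant times $N^2$ in all but an $O(1/N)$ fraction of the iterations. Paths are the worst clusters, with a limit of order $1/p$. When pairs are sampled independently and $p$ is large, every $\mu<1$ is stable at mean degrees $1/2$ and $48\log p$, but the limit falls to order $1/\log p$ at mean degree one.

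## I. Introduction

Multidimensional scaling (MDS) places $N$ objects in a low-dimensional space so that their distances reproduce given dissimilarities. It is widely used for network visualization and range-based localization, and is usually solved by the SMACOF algorithm [2], whose iterations cost order $N^2$. Rajawat and Kumar [1] reduced this cost with a stochastic variant. The objects are split into random clusters, a sparse graph of distances is measured in each, and each cluster moves a fraction $\mu$ of the way toward its SMACOF update. They showed that, as $\mu\to0$, the iterates follow a deterministic averaged algorithm for $1/\mu$ steps. Their method admits any $\mu\in(0,1)$, and they observed no divergence in their tests.

It is natural to ask whether the guarantee extends to a fixed step size, at least with exact distances, uniform sampling, and an initialization next to the truth. The truth is then a fixed point of every update, no update increases the stress of its own cluster, and the averaged algorithm is locally stable for all $\mu\in(0,1)$. Nevertheless, the answer is negative. The Laplacian solve accumulates errors along the measured graph, much as dead reckoning does, and averaging hides this effect.

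No step-size restriction for this algorithm appears to have been established. Other stochastic stress methods update one pair at a time [3]–[5], so this accumulation does not arise. The closest results concern stochastic gradient descent. Wu, Ma, and E [6] give mean-square stability conditions at an interpolating minimum. Chemnitz and Engel [7] show that the sign of a Lyapunov exponent decides whether a regular minimum can be reached. These two notions of stability differ in general, and the exponent is rarely computable. Effective resistance is known to govern the variance of linear estimation from noisy relative measurements [8]. Here the measurements are noiseless, and the iteration amplifies its own error.

The first contribution of this paper is a pair of matching bounds on the admissible step size (Sec. III). The instability bound holds almost surely for the nonlinear algorithm, from every incorrect initialization, and gives an error per node that does not vanish as $N$ grows. The second contribution is a lower bound on the stress for dissimilarities that cannot be embedded exactly (Sec. III-C). Finally, the limit is evaluated for common cluster graphs (Sec. IV). For independently sampled pairs it is not monotone in the number of measurements, and it collapses at the percolation threshold.

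The notation is as follows. Rows of an $N\times P$ array $z$ are written as vectors $z_m$, and linear maps on such arrays are matrices with $P\times P$ blocks. The norm $\|\cdot\|$ is Euclidean or Frobenius, while $\|z\|_1$ and $\|z\|_\infty$ are the sum and maximum of the row norms. Positive constants $c,C$ may change from line to line. They may depend on $\mu$, the cluster law, and the sequence of layouts, but not on $N$.

## II. Background and Problem Statement

### A. Stochastic SMACOF

Given dissimilarities $\delta_{mn}$, the stress of $X\in\mathbb R^{N\times P}$ is
$$\sigma(X)=\sum_{m<n}(\delta_{mn}-\|x_m-x_n\|)^2 .$$
Let $u_{mn}=-u_{nm}$ be the unit vector along $x_m-x_n$, and define the residuals
$$r_{mn}(X)=x_m-x_n-\delta_{mn}u_{mn}.$$
The smoothing constant $\epsilon_x$ of [1] is set to zero, so that exact embeddings are fixed points. If two points coincide, a fixed unit vector is used.

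For a graph with weights $w_{mn}$ and Laplacian $L$, and for any antisymmetric field $r_{mn}=-r_{nm}$, put
$$[\mathcal A r]_j=\sum_{m<n}a^j_{mn}r_{mn},\qquad a^j_{mn}=w_{mn}\big([L^\dagger]_{jm}-[L^\dagger]_{jn}\big).$$
The update of [1] is
$$X_{t+1}=(I-\mu L_t^\dagger L_t)X_t+\mu L_t^\dagger B_t(X_t)X_t=X_t-\mu\,\mathcal A_t r(X_t),\tag{1}$$
where $B_t$ is the usual SMACOF matrix. Throughout, $\mu\in(0,1)$ is constant and $N\ge3$.

### B. Assumptions

**(B1)** A law is fixed for a random graph on $p$ slots, with weights in $\{0\}\cup[\epsilon_w,1]$ and at least one edge with positive probability. The size $p$ divides $N$. At each iteration, independently of the past, a uniformly random permutation assigns the nodes to the slots of $N/p$ clusters. Each cluster draws an independent graph from this law.

**(B2)** The distances are exact: $\delta_{mn}=\|x_m^*-x_n^*\|$ for distinct points that affinely span $\mathbb R^P$, with $P\ge2$.

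**(B3)** As $N\to\infty$, the true points stay in a bounded set. Their empirical distribution converges weakly to a law $\nu$ with no atoms and nonsingular covariance.

Assumption (B1) is the sampling scheme of [1, Algorithm 1], with a general cluster graph. For connected clusters with unit weights it meets the conditions (A1), (A2), and (A5) of [1]. The pathwise condition (A4), used there to bound the iterates, is not imposed. Independent partitions with $p<N$ violate it almost surely, because a partition can repeat arbitrarily often.

With $L$ the Laplacian of a single cluster, define
$$\upsilon=\frac{\mathbb E\operatorname{rank}L}{p},\qquad \kappa=\frac{2\,\mathbb E\sum_j\sum_{m<n}(a^j_{mn})^2}{\mathbb E\operatorname{rank}L},$$
and let $\upsilon_N=\upsilon N/(N-1)$ and $\kappa_N=(N\kappa-2)/(N-2)$. For unit weights, $\kappa=2\,\mathbb E\operatorname{tr}L^\dagger/\mathbb E\operatorname{rank}L$. If the cluster is also connected, $\kappa$ is the mean effective resistance between two distinct nodes.

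The layout enters through $M=\mathbb E[uu^T]$, where $u$ is the direction between two independent samples of $\nu$. Let $h_{\min}$ and $h_{\max}$ be its extreme eigenvalues. The layout is *isotropic* if $M=I/P$, as for uniform points in a disc, square, ball, or cube.

The truth is called *stable* if, for each $\varepsilon>0$, every initialization close enough to $X^*$ gives $\sigma(X_t)\to0$ exponentially with probability at least $1-\varepsilon$.

The algorithm is said to *fail* if there are $c,C,N_0$ such that, for all $N\ge N_0$ and every $X_0$ not congruent to $X^*$,
$$\limsup_{T\to\infty}\frac1T\,\#\{t<T:\sigma(X_t)\le cN^2\}\le \frac CN\quad\text{almost surely.}\tag{2}$$
For comparison, placing all nodes at a single point gives a stress of order $N^2$.

## III. The Critical Step Size

### A. Main results

**Proposition 1.** Assume (B1)–(B3).

(a) If $\mu[(1-h_{\min})\kappa+7]<2$, the truth is stable for all large $N$.

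(b) If $\mu(1-h_{\max})(\kappa-2)>2$, the algorithm fails.

(c) Suppose that $P=2$ and the points lie on a circle centered at their centroid. The truth is stable for all large $N$ if $\mu(\kappa+1)<4$, and the algorithm fails if $\mu(\kappa+1)>4$.

For isotropic layouts with $\kappa>2$, the transition therefore lies between
$$\frac{2P}{(P-1)(\kappa+14)}\qquad\text{and}\qquad\frac{2P}{(P-1)(\kappa-2)}.\tag{3}$$
This does not contradict [1], where $\mu\to0$ with everything else fixed. A slightly smaller step is safe for every layout and network size.

**Proposition 2.** Under (B1) and (B2), the truth is stable whenever $\mu\kappa_N<2$.

Taking $P$ and $\kappa$ large in (3) shows that the constant 2 cannot be increased.

### B. Proofs

An outline is given through four lemmas, whose proofs are in the appendices.

Write $X=X^*+z$, and let $F(z)$ be the error after one step of (1). Put $U_{mn}=u_{mn}^*u_{mn}^{*T}$. The linearization of $F$ at zero is
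$$\Phi z=z-\mu\mathcal A r',\qquad r'_{mn}=U_{mn}(z_m-z_n).$$

**Lemma 1.** Under (B1) and (B2), the following hold for every realization.

(i) On each cluster $\mathcal C$, $\;c\|z_{\mathcal C}\|\le\|F(z)_{\mathcal C}\|\le C\|z_{\mathcal C}\|$.

(ii) If the only nonzero row of $z$ is $z_i=v$, then $\|\Phi z\|_\infty\le\|v\|$ and $\|F(z)_i\|\ge(1-\mu)\|v\|$.

Next, split an antisymmetric field into a gradient and a remainder, as in combinatorial Hodge theory [9]:
$$\bar r_m=\frac1N\sum_nr_{mn},\qquad r^\circ_{mn}=r_{mn}-\bar r_m+\bar r_n .$$
Then $\sum_nr^\circ_{mn}=0$. Writing $\|r\|_*^2=\frac1N\sum_{m<n}\|r_{mn}\|^2$, one has $\|r\|_*^2=\|\bar r\|^2+\|r^\circ\|_*^2$.

**Lemma 2.** Under (B1), every fixed antisymmetric field satisfies
$$\mathbb E\,\mathcal Ar=\upsilon_N\bar r,\qquad \mathbb E\|\mathcal Ar\|^2=\upsilon_N\big(\|\bar r\|^2+\kappa_N\|r^\circ\|_*^2\big).$$

The first identity gives the averaged algorithm of [1], which cannot distinguish a path from a complete graph. The second shows that the remainder is amplified by $\kappa_N$.

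Define $Hz=\overline{r'}$, so that $z^THz=\|r'\|_*^2$. Put
$$\Lambda=\|Hz\|^2,\qquad \Gamma=\|r'^\circ\|_*^2=z^T(H-H^2)z .$$
Let $\Pi$ be the orthogonal projection onto the complement of the infinitesimal rigid motions of $X^*$. These motions are fixed by $\Phi$, and $0\preceq H\preceq\Pi$.

A form $q(z)=z^TQz$ is *admissible* if $c\Pi\preceq Q\preceq C\Pi$ and the off-diagonal blocks of $Q$ have norm at most $C/N$.

**Lemma 3.** In the stable cases of Proposition 1, there are $\lambda<1$ and, for all large $N$, an admissible form with $\mathbb Eq(\Phi z)\le\lambda q(z)$ for all $z$. In the failing cases, the same holds with $\lambda>1$ and $\mathbb Eq(\Phi z)\ge\lambda q(z)$.

*Proof of Proposition 2 and of the stable cases of Proposition 1.* For $z=\Pi z$, Lemma 2 gives
$$\mathbb E\|\Phi z\|^2=\|z\|^2-\mu\upsilon_N\big[(2-\mu)\Lambda+(2-\mu\kappa_N)\Gamma\big].$$
Moreover, $\Lambda+\Gamma=z^THz>0$ for $z\ne0$, by (9) below. Hence $q(z)=\|\Pi z\|^2$ contracts in mean when $\mu\kappa_N<2$. For Proposition 1, use the form of Lemma 3.

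Fix $N$, and let $z_t$ be the error after least-squares alignment, so that $z_t=\Pi z_t$. Near the truth, $z_{t+1}=\Pi\Phi_tz_t+O(\|z_t\|^2)$, uniformly over the graph. For some $\lambda'<1$, the process $q(z_t)/\lambda'^t$, stopped on leaving a small neighborhood, is thus a nonnegative supermartingale. The maximal inequality bounds the exit probability by a multiple of $\|z_0\|^2$. Without an exit, $\sigma(X_t)\le N\|z_t\|^2$ decays exponentially. ∎

Failure is harder to prove. Growth in mean square may be caused by rare events, and a few badly placed nodes may leave the linear regime while the rest remain accurate.

Truncation handles the second difficulty. For $\ell>0$, write $|v|_\ell=\min(\|v\|,\ell)$ and
$$D(X)=\min_g\sum_i|g(x_i)-x_i^*|_\ell^2,$$
where $g$ ranges over Euclidean isometries. Work in a minimizing frame, so that $X=X^*+z$, and let $\rho=\max_i|z_i|_\ell$. A superscript $+$ denotes a value after one step and realignment. Applying Lemma 1(i) to each congruent copy of $X^*$ gives
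$$cD\le D^+\le CD\quad\text{for every }X.\tag{4}$$

In the next lemma and its use, constants are also independent of $\ell$. The symbol $o(\cdot)$ is uniform in the limit
$$\ell+\frac1N+\frac{D}{N\ell^2}\to0.\tag{5}$$

**Lemma 4.** Assume (B1)–(B3), and suppose that an admissible form satisfies $\mathbb Eq(\Phi z)\ge\lambda q(z)$ with a fixed $\lambda>1$. There are a function $\Psi$ and a constant $\lambda_1>1$ such that, in the regime (5), $Z=\Psi(z)$ and $\hat Z=\Psi(F(z))$ satisfy:

1. $cD\le Z\le CD$;
2. $\mathbb E\hat Z\ge\lambda_1Z-o(D)$;
3. $\operatorname{Var}\hat Z\le C\rho^2D$;
4. $Z^+=\hat Z+o(D)$ for every realization;
5. $\rho^+\le\rho+o(\sqrt D)$ in probability.

Intuitively, the total error grows while the largest error does not. The error must then spread over many nodes, where its growth concentrates. This resembles the agreement of mean and almost sure growth in branching random walks [10], although no result of that theory is used.

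*Proof of the failing cases of Proposition 1.* Fix $\lambda_2\in(1,\lambda_1)$, and put $R=Z^+/Z$ and $\iota=\rho^2/Z$. By (4) and Lemma 4,
$$c\le R\le C,\qquad \iota\le C,\qquad \mathbb ER\ge\lambda_2,\qquad \operatorname{Var}R\le C\iota+o(1).$$
A second-order Taylor bound yields
$$\mathbb E\log R\ge\log\lambda_2-C_1\iota-o(1).\tag{6}$$

To offset the loss $C_1\iota$, consider $f=\rho^2/(Z+n_0\rho^2)=\iota/(1+n_0\iota)$. This is bounded and increasing in $\rho$. Item 5 and another Taylor bound give
$$\mathbb Ef^+\le\mathbb E\frac{\iota}{R+n_0\iota}+o(1)\le\frac{\iota}{\lambda_2+n_0\iota}+\frac{C\iota^2}{(1+n_0\iota)^3}+o(1),$$
with $C$ independent of $n_0$. Since $\iota/(1+n_0\iota)\le1/n_0$,
$$\mathbb Ef^+-f\le-\Big(1-\frac1{\lambda_2}-\frac C{n_0}\Big)\frac{\iota}{(1+n_0\iota)^2}+o(1).$$
Fix $n_0$ large. As $\iota\le C$, the right side is at most $-c_1\iota+o(1)$. Together with (6), this shows that $W=\log Z-(C_1/c_1)f$ satisfies
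$$\mathbb EW^+-W\ge\log\lambda_2-o(1).\tag{7}$$

Now fix $\ell$ and $\varepsilon$ so small that, for large $N$, this drift is at least $\gamma=\frac12\log\lambda_2$ on $\Omega=\{0<D\le\varepsilon N\ell^2\}$. Let $C_0$ bound both $|W-\log D|$ on $\Omega$ and $|\log(D^+/D)|$ everywhere. Put $w_0=\log(\varepsilon N\ell^2)-3C_0$. Define $V=\min(W,w_0)$ on $\Omega$, and $V=w_0$ for larger $D$. There are three cases.

- If $\log D\le w_0-2C_0$, then $V=W$ and $V^+=W^+$, so the drift is at least $\gamma$.
- If $\log D\ge w_0+2C_0$, then $V^+=V=w_0$.
- Otherwise both states lie in $\Omega$, and $\iota$ and $f^+$ are $O(1/N)$. Items 2–4 and Chebyshev's inequality give $R\ge\lambda_2$ except with probability $O(1/N)$, provided $\ell$ and $\varepsilon$ were chosen small enough. On that event $W^+\ge W$. Hence the drift of $V$ is at least $-C/N$.

The process $V(X_t)$ is bounded above and has bounded increments. It starts at a finite value because $D(X_0)>0$. By the strong law for bounded martingale differences, the upper frequency of the first case is almost surely at most $C/(\gamma N)$. In the other two cases, $D\ge cN$.

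It remains to show that $\sigma(X)/N^2\to0$ implies $D(X)/N\to0$. Take $P+1$ small balls around affinely independent points of the support of $\nu$. Each contains at least $cN$ true points. By averaging, one can choose an anchor node in each ball such that two quantities tend to zero: the distance errors among the anchors, and the mean squared distance error from the anchors to all nodes.

After an isometry, the anchor errors tend to zero. Subtracting squared-distance equations expresses each node's position as the solution of a uniformly nonsingular linear system. Hence all but $o(N)$ nodes have errors tending to zero, and $D/N\to0$. This proves (2). ∎

### C. Inexact dissimilarities

In visualization, the minimum stress $\sigma_{\min}$ is usually positive. The same mechanism then inflates the embedding.

**Proposition 3.** Under (B1), for any fixed nonnegative dissimilarities and any initialization,
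$$\liminf_{t\to\infty}\sqrt{\mathbb E\sigma(X_t)}\ge\sqrt{\mu\kappa_N\sigma_{\min}/2}-\Big(\sum_{m<n}\delta_{mn}^2\Big)^{1/2}.$$

*Proof.* Center $X$, and put $s_{mn}=\delta_{mn}u_{mn}$. Then $\bar r=X-\bar s$, $r^\circ=-s^\circ$, and $\langle X,\bar s\rangle\ge0$. The triangle inequality gives
$$N\|s^\circ\|_*^2=\sum_{m<n}\|s_{mn}-(\bar s_m-\bar s_n)\|^2\ge\sigma(\bar s)\ge\sigma_{\min}.$$
Expanding (1) with Lemma 2 and discarding nonnegative terms,
$$\mathbb E\|X_{t+1}\|^2\ge[1-\mu\upsilon_N(2-\mu)]\,\mathbb E\|X_t\|^2+\mu^2\upsilon_N\kappa_N\sigma_{\min}/N .$$
Thus $\liminf N\,\mathbb E\|X_t\|^2\ge\mu\kappa_N\sigma_{\min}/2$. Since $N\|X\|^2=\sum_{m<n}\|x_m-x_n\|^2$, Minkowski's inequality finishes the proof. ∎

## IV. Implementation Aspects

### A. Choice of the cluster graph

For connected graphs with unit weights, computing the mean resistance gives the following values. The entry for random trees is due to Meir and Moon [11].

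| Cluster graph | $\kappa$ | Limit on the circle |
|---|---|---|
| Complete | $2/p$ | every $\mu<1$ is stable |
| Star | $2-2/p$ | every $\mu<1$ is stable |
| Uniform random tree | $\sim\sqrt{\pi p/2}$ | $\sim\sqrt{32/(\pi p)}$ |
| Path | $(p+1)/3$ | $12/(p+4)$ |

Stars and paths use the same number of measurements and have the same averaged algorithm. Yet on the circle, with $p=25$ and $\mu=1/2$, stars are stable and paths fail. No graph or choice of weights has a larger $\kappa$ than the path.

**Proposition 4.** Every law in (B1) has $\kappa\le(p+1)/3$. If each pair in a cluster is measured independently with probability $d/p$ and unit weight, then as $p\to\infty$:

(a) for fixed $d\in(0,1)$, $\;\kappa\to-2[d+\log(1-d)]/d^2$;

(b) for $d=1$, $\;(2/3-o(1))\log p\le\kappa\le C\log p$, with $C$ absolute;

(c) for $48\log p\le d\le p$, $\;\kappa\to0$.

The proof is in Appendix D.

### B. Choice of the sampling density

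At $d=1/2$, the limit in (a) is about $1.55$. For large $p$, Proposition 2 then makes every $\mu<1$ stable, and the same is true in regime (c). At $d=1$, Proposition 1 shows that any fixed $\mu$ fails once $p$, and then $N$, is large enough. Doubling the number of exact measurements can therefore destroy convergence.

**Remark 1.** The PubChem experiment in [1] uses 50 pairs in clusters of 100 objects, which is the density $d\approx1$. The logarithm grows slowly, and no claim is made that this experiment was affected. The result concerns the use of that density with larger clusters.

## V. Conclusion

With uniform clusters and exact distances, the constant step size of stochastic SMACOF is limited by the effective resistance of the measured graph. For large networks, the limit was determined exactly on the circle, and up to an additive constant in $\kappa$ for isotropic layouts. Beyond it, no incorrect initialization converges to the truth. The stability statements are local, and the dependence of the constants in (2) on $p$ and $\mu$ was not quantified. Range-limited clusters and fixed mean degrees $d>1$ were not treated.

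## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The number $a^j_{mn}$ is the current from $m$ to $n$ when one unit is injected at $j$ and withdrawn uniformly from its connected component. Electrical flows are acyclic. Hence at every node the total inflow and the total outflow are each at most one, and there is no inflow at $j$. In particular,
$$|a^j_{mn}|\le1,\qquad a^j_{jn}\ge0,\qquad\sum_na^j_{jn}=[L^\dagger L]_{jj}\le1.\tag{8}$$
Also $\|r_{mn}\|=|\,\|x_m-x_n\|-\delta_{mn}|\le\|z_m-z_n\|$. This proves the upper bound in (i) and the second claim in (ii).

For a single error $v$ at node $i$, we have $[\mathcal Ar']_j=\sum_na^j_{in}U_{in}v$. The matrix multiplying $v$ lies between $-I$ and $I$, and between $0$ and $I$ when $j=i$. This proves the first claim in (ii).

For the lower bound in (i), note that $(u_{mn}-u_{mn}^*)^T(z_m-z_n)\ge0$. On each cluster, therefore,
$$\langle F(z),Lz\rangle=(1-\mu)\langle z,Lz\rangle+\mu\sum_{m<n}w_{mn}\delta_{mn}(u_{mn}-u^*_{mn})^T(z_m-z_n)\ge(1-\mu)\langle z,Lz\rangle .$$
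By Cauchy–Schwarz, the $L$-seminorm shrinks by at most the factor $1-\mu$. The component of $z$ in $\ker L$ is unchanged. The nonzero eigenvalues of $L$ lie in $[2\epsilon_w/(p-1)^2,p]$, by [1, Lemma 1], and the claim follows. ∎

*Proof of Lemma 2.* It suffices to treat scalar fields. Exchanging $m$ and $n$ shows that $\mathbb Ea^j_{mn}=0$ unless $j\in\{m,n\}$. By symmetry, $\mathbb E\mathcal Ar$ is then a multiple of $\bar r$.

Likewise, $\mathbb E\|\mathcal Ar\|^2$ has no terms involving two disjoint pairs. By symmetry it equals $\alpha\|\bar r\|^2+\beta\|r^\circ\|_*^2$ for some constants $\alpha,\beta$.

For $r_{mn}=y_m-y_n$ with $y$ centered, we have $\mathcal Ar=L^\dagger Ly$ and $\mathbb EL^\dagger Ly=\upsilon_Ny$. This identifies the multiple and gives $\alpha=\upsilon_N$. Summing over the unit fields supported on a single pair gives
$$\binom N2\frac{2\upsilon_N+(N-2)\beta}{N^2}=\frac{N\kappa\upsilon}2 ,$$
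so $\beta=\upsilon_N\kappa_N$. ∎

## Appendix B: Proof of Lemma 3

Here $o(\cdot)$ refers to $N\to\infty$. It suffices to consider $z=\Pi z$.

*1) Geometry.* Center $X^*$, and let $\Delta$ be its diameter. Then $z$ is centered and $X^{*T}z$ is symmetric. Double centering the matrix $E_{mn}=(x_m^*-x_n^*)^T(z_m-z_n)$ gives $-(X^*z^T+zX^{*T})$. Consequently,
$$\|E\|^2\ge2\operatorname{tr}(X^{*T}X^*z^Tz)+2\|X^{*T}z\|^2,$$
and
$$z^THz\ge\frac{\|E\|^2}{2N\Delta^2}\ge\frac{\lambda_{\min}(X^{*T}X^*)}{N\Delta^2}\|z\|^2.\tag{9}$$
Under (B3), this gives $H\succeq c\Pi$.

The diagonal blocks of $H$ are $M_m=\frac1N\sum_{n\ne m}U_{mn}$, and their average tends to $M$. For orthonormal vectors $v,v'$,
$$v^T(I-M_m)v\ge\frac1{N\Delta^2}\sum_n\big(v'^T(x_n^*-x_m^*)\big)^2.$$
Hence $I-M_m\succeq gI$ for a constant $g>0$. The off-diagonal blocks of $H$, and all blocks of $I-\Pi$, are $O(1/N)$.

*2) A variance bound.* The Efron–Stein inequality [12] and the spectral gap $2/N$ of random transpositions [13] give, for any function $Y$ of one iteration's randomness,
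$$\operatorname{Var}Y\le\frac12\sum_k\mathbb E(\nabla_kY)^2+\frac1{2N}\sum_{a<b}\mathbb E(\nabla_{ab}Y)^2 .$$
Here $\nabla_k$ is the change on resampling the graph of cluster $k$, and $\nabla_{ab}$ is the change on swapping slots $a$ and $b$. Each operation affects the node set $\mathcal V$ of at most two clusters. It follows that, for fixed weights $\omega_i\ge0$,
$$(\nabla Y)^2\le\sum_{i\in\mathcal V}\omega_i\ \text{ for all operations}\quad\Longrightarrow\quad\operatorname{Var}Y\le C\sum_i\omega_i.\tag{10}$$

Put $\xi=\mathcal Ar'-\upsilon_NHz$, which has mean zero. Let $K$ have blocks of size $O(1/N)$. By (10), each row of $K\xi$ has mean square $O(\|z\|^2/N^2)$, so $\mathbb E\,\xi^TK\xi=o(\|z\|^2)$. Thus, for bounded $Q$ with off-diagonal blocks $O(1/N)$,
$$\mathbb Eq(\Phi z)=q(z-\mu\upsilon Hz)+\mu^2\sum_j\mathbb E\,\xi_j^TQ_{jj}\xi_j+o(\|z\|^2).\tag{11}$$
Lemma 2 also gives
$$\mathbb E\|\xi\|^2=\upsilon(1-\upsilon)\Lambda+\upsilon\kappa\Gamma+o(\|z\|^2).\tag{12}$$
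Note that $1-\upsilon\ge1/p$.

*3) The noise term.* Let $\Xi=\sum_j\mathbb E\,\xi_j^T(I-M_j)\xi_j$. We claim that, up to $o(\|z\|^2)$,
$$\Xi\le[(1-h_{\min})\kappa+3]\upsilon\Gamma+2\upsilon(1-\upsilon)\Lambda,\tag{13}$$
$$\Xi\ge[(1-h_{\max})(\kappa-2)-2g]\upsilon\Gamma+\tfrac g2\upsilon(1-\upsilon)\Lambda.\tag{14}$$

Write $\Xi$ as $N/p$ times the contribution of one cluster, whose slots carry node labels $I_1,\dots,I_p$. Replace these by independent uniform labels, with $r'_{mm}=0$. Given any one label, a repetition has probability $O(1/N)$. The integrand is bounded by $C\sum_k(\|z_{I_k}\|^2+\|[Hz]_{I_k}\|^2)$. So the replacement changes $\Xi$ by $O(\|z\|^2/N)$. Replacing $\upsilon_N$ by $\upsilon$ has the same cost.

At slot $j$, write $\xi_j=\alpha_j+\beta_j+\gamma_j$. Here $\alpha=(L^\dagger L-\upsilon I)Hz$ is the gradient part. The terms $\beta_j$ and $\gamma_j$ are the contributions of $r'^\circ$ from the edges that do and do not meet slot $j$.

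An entry of $r'^\circ$ has mean zero in either label given the other. Conditionally on $I_j$ and the graph, distinct edges are therefore uncorrelated, and $\gamma_j$ is uncorrelated with $\alpha_j+\beta_j$. Summed over the network, the mean squares are
$$\mathbb E\|\alpha\|^2=\upsilon(1-\upsilon)\Lambda,\qquad\mathbb E\|\beta\|^2=b\upsilon\Gamma,\qquad\mathbb E\|\gamma\|^2=(\kappa-b)\upsilon\Gamma,$$
where $b=\frac{2}{p\upsilon}\mathbb E\sum_{j,n}(a^j_{jn})^2\le2$ by (8).

Since $\gamma_j$ is independent of $I_j$, the matrix $M_{I_j}$ may be replaced by its average in the $\gamma$ term. Up to $o(\|z\|^2)$, that term lies between $(1-h_{\max})\mathbb E\|\gamma\|^2$ and $(1-h_{\min})\mathbb E\|\gamma\|^2$. The remaining term lies between
$$g\big(\tfrac12\mathbb E\|\alpha\|^2-\mathbb E\|\beta\|^2\big)\quad\text{and}\quad2\mathbb E\|\alpha\|^2+2\mathbb E\|\beta\|^2.$$
Using $h_{\min}\le1/2$ gives (13) and (14). Both remain valid if $g$ is decreased.

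*4) Case (b).* Let $q_0$ be the form of $\Pi-H$. Since $q_0(z-\mu\upsilon Hz)\ge q_0(z)-2\mu\upsilon\Gamma$, (11) and (14) give
$$\mathbb Eq_0(\Phi z)-q_0(z)\ge\mu\upsilon\big[\mu(1-h_{\max})(\kappa-2)-2-2\mu g\big]\Gamma+\tfrac g2\mu^2\upsilon(1-\upsilon)\Lambda-o(\|z\|^2).$$
For small $g$, both coefficients are positive. By (9), the right side is at least $c_2\|z\|^2$ for large $N$. The admissible matrix $Q=(1+c_2/2)\Pi-H$ then has the required property.

*5) Case (a).* Take $Q=(1+\eta)\Pi-H$ with $\eta=2\mu$. We have $z^TQHz=\Gamma+\eta(\Gamma+\Lambda)$ and $q(Hz)\le(1+\eta)\Lambda$. By (11)–(13), up to $o(\|z\|^2)$,
$$\frac{\mathbb Eq(\Phi z)-q(z)}{\mu\upsilon}\le\big[-2-2\eta+\mu\eta\kappa+\mu(1-h_{\min})\kappa+3\mu\big]\Gamma+\big[-2\eta+\mu(\eta+2)\big]\Lambda .$$
The hypothesis implies $\mu\kappa<4$, so the first bracket is at most $-2+\mu[(1-h_{\min})\kappa+7]<0$. The second equals $-2\mu(1-\mu)<0$. Now apply (9).

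*6) Case (c).* Scale to the unit circle and use complex coordinates. Then $U_{mn}v=(v-x_m^*x_n^*\bar v)/2$, where the bar here denotes conjugation. Summing gives $H=(\Pi+\Pi_s)/2$, where $\Pi_s$ projects onto the span of $X^*$. This spectrum is known; see [14].

Take $Q=\Pi-\Pi_s+\eta\Pi_s$, whose diagonal blocks are $I+O(1/N)$. With $z_s=\Pi_sz$, (11) and (12) give
$$\mathbb Eq(\Phi z)=\lambda\|z-z_s\|^2+\big[\eta(1-\mu\upsilon)^2+\mu^2\upsilon(1-\upsilon)\big]\|z_s\|^2+o(\|z\|^2),$$
where $\lambda=1-\mu\upsilon+\mu^2\upsilon(\kappa+1)/4$. Since $\lambda>(1-\mu\upsilon)^2$, some fixed $\eta>0$ makes the bracket equal to $\lambda\eta$. Then $\mathbb Eq(\Phi z)=(\lambda+o(1))q(z)$. Finally, $\lambda-1$ has the sign of $\mu(\kappa+1)-4$. ∎

## Appendix C: Proof of Lemma 4

*1) Preliminaries.* Since $\nu$ has no atoms, (B3) implies
$$\lim_{\tau\to0}\limsup_{N\to\infty}\sup_x\frac1N\#\{n:\|x_n^*-x\|\le\tau\}=0.\tag{15}$$
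If $\|s\|_\infty\le2\ell$, Taylor's formula and the bound $\|r_{mn}\|\le\|s_m-s_n\|$ give
$$\|r_{mn}(X^*+s)-U_{mn}(s_m-s_n)\|\le C\|s_m-s_n\|\min(1,\ell/\delta_{mn}).$$
Each pair shares a cluster with probability $O(1/N)$. By (8) and (15),
$$\mathbb E\|F(s)-\Phi s\|^2=o(\|s\|^2).\tag{16}$$

For small constants $\theta,\eta>0$ chosen in Step 3, define
$$y(v)=\min\{1,(2-\|v\|/\ell)_+\}\,v,\qquad\phi(v)=\min\{1,(\|v\|/(\theta\ell)-1)_+\}.$$
Applying $y$ row by row, set
$$\Psi(z)=q(y(z))+\eta\ell^2\sum_i\phi(z_i),\qquad\psi_i(v)=y(v)^TQ_{ii}y(v)+\eta\ell^2\phi(v).$$
Each $\psi_i$ is nonnegative, bounded by $C\ell^2$, and $C\ell$-Lipschitz. Admissibility gives $Q_{ii}\succeq cI$ for large $N$.

*2) Item 1.* The upper bound is immediate. Let $\mathcal I=\{i:\|z_i\|<\ell\}$. The chosen frame also minimizes the untruncated squared error on $\mathcal I$, so $z1_{\mathcal I}$ is orthogonal to the infinitesimal rigid motions.

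The difference $y(z)-z1_{\mathcal I}$ has at most $D/\ell^2$ nonzero rows, each of norm at most $2\ell$. Thus $\|(I-\Pi)y(z)\|\le CD/(\ell\sqrt N)=o(\sqrt D)$, and
$$q(y(z))\ge c\sum_{i\in\mathcal I}\|z_i\|^2-o(D).$$
For $\theta\le1/2$, every other node has $\phi=1$. This proves item 1.

*3) A single error.* Let $v^{(i)}$ be the array whose only nonzero row is $v$, at node $i$. We show that, uniformly in $i$ and $v$,
$$\mathbb E\sum_j\psi_j\big(F(v^{(i)})_j\big)\ge\lambda_1\psi_i(v)-o(\ell^2).\tag{17}$$

First consider the quadratic part of $\psi$. If $\|v\|\le2\ell$, (16) allows $F$ to be replaced by $\Phi$. By Lemma 1(ii), no row of $\Phi v^{(i)}$ is longer than $v$, so the cutoff in $y$ reduces no row by more than it reduces $v$. There are at most $p$ nonzero rows, so the off-diagonal blocks of $Q$ contribute $O(\ell^2/N)$. The hypothesis on $q$ now bounds the expected quadratic part from below by
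$$\lambda\,y(v)^TQ_{ii}y(v)-o(\ell^2).\tag{18}$$
For $\|v\|>2\ell$ this is trivial, since $y(v)=0$.

Next consider $\phi$. The residuals of $X^*+v^{(i)}$ satisfy
$$\frac1N\sum_n\|r_{in}\|^2\ge c\|v\|^2.\tag{19}$$
Indeed, if $\|v\|\ge4\Delta$, each residual with $n\ne i$ has norm at least $\|v\|/2$. Otherwise $\|r_{in}\|\ge\big|2v^T(x_i^*-x_n^*)+\|v\|^2\big|/(6\Delta)$, and the expression inside the absolute value has variance at least $c\|v\|^2$ over $n$.

By (19) and Lemma 2, the displacement $F(v^{(i)})-v^{(i)}$ has mean square at least $c\|v\|^2$. Its norm is always at most $C\|v\|$, so it exceeds $c\|v\|$ with probability at least some $c_0>0$. Its rows sum to zero, and at most $p$ of them are nonzero. On that event, some node $j\ne i$ therefore acquires an error of at least $c\|v\|$. Node $i$ always retains an error of at least $(1-\mu)\|v\|$. Choosing $\theta$ small gives
$$\mathbb E\sum_j\phi\big(F(v^{(i)})_j\big)\ge1+c_0\quad\text{whenever }\|v\|\ge\ell.\tag{20}$$

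For $\|v\|<\ell$, we have $\eta\ell^2\phi(v)\le C\eta\theta^{-2}\,v^TQ_{ii}v$. Choose $\eta$ so that $1+C\eta\theta^{-2}\le\sqrt\lambda$. Then (18) and (20) yield (17), with $\lambda_1=\min(\sqrt\lambda,1+c_0)$.

*4) Item 2.* Call a node *large* if $\|z_i\|>\theta'\ell$. The constant $\theta'\le\theta$ is chosen, using Lemma 1(i), so that a cluster without large nodes has all updated errors at most $\theta\ell$. The number of large nodes is $k\le CD/\ell^2=o(N)$. Let $s$ be $z$ with the large rows set to zero, and let $\mathcal B$ be the union of the clusters that contain a large node.

For any array $y$, the off-diagonal terms of $q(y)$ involving a set of $o(N)$ nodes total $o(\|y\|^2)$, by Cauchy–Schwarz. Therefore
$$Z=q(s)+\sum_{i\text{ large}}\psi_i(z_i)+o(D),$$
$$\hat Z=q\big(F(s)1_{\mathcal B^c}\big)+\sum_{j\in\mathcal B}\psi_j(F(z)_j)+o(D).$$

A node that is not large lies in $\mathcal B$ with probability $O(k/N)$. By Lemma 1(i), $\mathbb E\|F(s)1_{\mathcal B}\|^2=o(D)$. With (16), this gives
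$$\mathbb Eq\big(F(s)1_{\mathcal B^c}\big)\ge\lambda q(s)-o(D).$$

Now fix a large node $i$. With probability $1-o(1)$, it is the only large node in its cluster. Each other member $n$ has $\|s_n\|=o(\ell)$ in probability, because $\|s\|^2/N=o(\ell^2)$. Setting $s_n$ to zero changes $r_{in}$ by at most
$$\|s_n\|\Big(1+\frac{2\Delta}{\|x_i-x_n^*\|}\Big),$$
which is $o(\ell)$ in probability by (15). Residuals between the other members are also $o(\ell)$ in probability.

On this cluster, $F(z)$ and $F(z_i^{(i)})$ thus differ by $o(\ell)$ in probability. By (17) and the bounds on $\psi_j$, the event that $i$ is alone contributes at least $\lambda_1\psi_i(z_i)-o(\ell^2)$ to the expected sum over $\mathcal B$. Summing over the large nodes costs $o(k\ell^2)=o(D)$, and proves item 2.

*5) Item 3.* Consider an operation in (10), and let $D_{\mathcal V}=\sum_{i\in\mathcal V}|z_i|_\ell^2$. Let $y$ and $y'$ be the two versions of $y(F(z))$. They agree outside $\mathcal V$. By Lemma 1(i),
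$$\|y-y'\|_1\le C\sqrt{D_{\mathcal V}},\qquad\|y+y'\|_\infty\le C\rho.$$
The block row sums of $Q$ are bounded, so $|q(y)-q(y')|\le C\rho\sqrt{D_{\mathcal V}}$. The $\phi$ term changes by at most $CD_{\mathcal V}\le C\rho\sqrt{D_{\mathcal V}}$. Now (10) gives item 3.

*6) Item 4.* Write $\hat z=F(z)$, and let $x\mapsto Ox+b$ be the realigning isometry. Then
$$z_i^+=O\hat z_i+(O-I)x_i^*+b .$$
Both $z^+$ and $\hat z$ have truncated squared norm at most $CD$. For all but $o(N)$ nodes, neither error is truncated. These nodes still have covariance at least $cI$, so
$$\omega:=\|O-I\|+\|b\|\le C\sqrt{D/N}=o(\ell).$$
Since $O-I$ is skew-symmetric up to $O(\omega^2)$, there is an infinitesimal rigid motion $\zeta$ with $\zeta_i=(O-I)x_i^*+b+O(\omega^2)$.

If $\|\hat z_i\|\le\theta\ell/2$, then $\phi$ vanishes before and after realignment, and
$$y(z_i^+)-y(\hat z_i)-\zeta_i=O(\omega\|\hat z_i\|+\omega^2).$$
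At each of the other $O(D/\ell^2)$ nodes, this difference is $O(\omega)$ and $\phi$ changes by $O(\omega/\ell)$. Here we used that $y$ is Lipschitz and commutes with $O$.

Consequently, $\|y(z^+)-y(\hat z)-\zeta\|=o(\sqrt D)$, and the $\phi$ term of $\Psi$ changes by $o(D)$. Since $Q\zeta=0$, item 4 follows.

*7) Item 5.* The claim is trivial if $\rho=\ell$. Otherwise $\|z\|_\infty<\ell$ and $D=\|z\|^2$. Fix $\tau>0$. At most $\tau^{-2}$ nodes have an error above $\tau\sqrt D$, and with probability $1-o(1)$ they lie in distinct clusters. Linearity and Lemma 1(ii) then give
$$\|\Phi z\|_\infty\le\rho+p\tau\sqrt D .$$
By (16), passing to $F(z)$ adds $o(\sqrt D)$ in probability. Realignment adds at most $C\omega=o(\sqrt D)$. Since $\tau$ is arbitrary, item 5 follows. ∎

## Appendix D: Proof of Proposition 4

*General bound.* By Kirchhoff's theorem, the electrical flow on a connected graph is the average of the flows with the same sources on its spanning trees, weighted by the products of their edge weights [15, Ch. 4].

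On a tree with $k$ nodes, an edge separating $k_1$ nodes from $k_2$ nodes contributes $k_1k_2/k$ to $\sum_{j}\sum_{m<n}(a^j_{mn})^2$. The total is $1/k$ times the sum of all pairwise distances. This is maximized by the path, where it equals $(k^2-1)/6$. Jensen's inequality extends the bound to every weighted component. A component has rank $k-1$, so $\kappa\le(p+1)/3$.

For the remaining claims, let $\mathcal K$ be the component of slot 1, and let $R_{1j}$ denote effective resistance. Then
$$\kappa\upsilon=\frac2p\,\mathbb E\operatorname{tr}L^\dagger=\mathbb E\Big[\frac1{|\mathcal K|}\sum_{j\in\mathcal K}R_{1j}\Big].\tag{21}$$

*(a)* The component $\mathcal K$ converges in law to a Poisson$(d)$ branching tree, and its size has uniformly exponential tails. Hence (21) converges to the corresponding expectation for this tree.

Let $S_k$ be the total size of $k$ independent such trees. The hitting-time formula
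$$\mathbb P(S_k=n)=\frac kn\,e^{-dn}\frac{(dn)^{n-k}}{(n-k)!}$$
gives $(1/k-1/n)\,\mathbb P(S_k=n)=\frac d{k+1}\mathbb P(S_{k+1}=n)$. Summing over $n$ yields $\mathbb E[1/S_k]=1/k-d/(k+1)$.

Marking a node at depth $h$ contributes a factor $d^h$ and leaves $h+1$ independent trees along its ancestral path. Therefore
$$\kappa\upsilon\to\sum_{h\ge1}hd^h\Big(\frac1{h+1}-\frac d{h+2}\Big)=\sum_{h\ge1}\frac{d^h}{h+1}.$$
Finally, $\upsilon\to1-\mathbb E[1/S_1]=d/2$.

*(b)* Uniformly for $k\le p^{2/3}/\log p$, the expected number of tree components of size $k$ is
$$\binom pkk^{k-2}p^{1-k}\Big(1-\frac1p\Big)^{k(p-k)+\binom k2-k+1}=(1+o(1))\,p\,\frac{k^{k-2}e^{-k}}{k!}.$$
Each is a uniform labeled tree, whose mean distance is asymptotic to $\sqrt{\pi k/2}$ [11]. Its expected $\operatorname{tr}L^\dagger$ is thus asymptotic to $\frac k2\sqrt{\pi k/2}$. By Stirling's formula, large sizes $k$ contribute $(1+o(1))p/(4k)$ each. Summing gives $\mathbb E\operatorname{tr}L^\dagger\ge(1/6-o(1))\,p\log p$. The rank is at most the number of edges, so $\upsilon\le1/2$, and the lower bound follows.

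For the upper bound, (21) is at most the expected largest graph distance from slot 1. The breadth-first exploration is dominated by a Binomial$(p,1/p)$ branching process. Its survival probabilities satisfy $s_{h+1}\le s_h-s_h^2/6$, so $s_h\le6/h$. Summing over $h\le p$ gives $\kappa\upsilon=O(\log p)$. The rank is at least half the number of non-isolated nodes, so $\upsilon$ is bounded away from zero.

*(c)* On the complement of the constant vector, $L$ is a sum of independent positive semidefinite matrices of norm at most 2, with mean $dI$. The matrix Chernoff bound [16] shows that its smallest eigenvalue there is below $d/2$ with probability at most $pe^{-d/16}\le p^{-2}$. Since always $\operatorname{tr}L^\dagger\le p^2/6$, we obtain $\mathbb E\operatorname{tr}L^\dagger\le2p/d+1$. Also $\upsilon\to1$, so $\kappa\to0$. ∎
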